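# Limits of Spatial Sample Splitting for Two-Stage Estimators under Spatial Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Spatial Regression (DSR) estimates an exposure effect after removing cross-fitted spatial trends from the treatment and response. Wiecha, Hoppin and Reich proved root-$n$ normality with random folds and asked which covariance functions allow the folds to be separate regions. We answer this on a fixed domain, for Gaussian errors and Gaussian trends with a common stationary covariance. We prove a lower bound for estimators whose mean squared residuals stay bounded. It covers arbitrary learners on a single split, any common linear smoother with cross-fitting, and, in mean square at a symmetric null, any common nonlinear learner with cross-fitting. Kriging with the true covariance gives matching thresholds. For these estimators and radially nonincreasing spectral densities, some fixed spatial split permits root-$n$ inference exactly when the covariance is analytic, and every fixed split does exactly when it is entire. Under Matérn covariance of smoothness $\tau$ in dimension $d$, fixed blocks give inconsistent estimates. The critical block width is $n^{-1/(4\tau+d)}$ for uncorrelated trends, and $n^{-1/(4\tau)}$ for correlated trends with $\tau>d/2$ and a common learner. Under rational quadratic covariance of range $\gamma$ we find the exact error exponent, and show that any buffer wider than $0.281\gamma$ destroys the root-$n$ rate.

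## 1. Introduction

An unmeasured pollutant that varies over space can affect both an exposure and a health outcome. Two-stage estimators adjust for it by removing a fitted trend from each variable and regressing one residual on the other (Robinson, 1988; Thaden and Kneib, 2018). Wiecha et al. (2025) combined this idea with the cross-fitting of Chernozhukov et al. (2018). Their Theorem 1 gives root-$n$ normality and a closed-form variance when observations are assigned to folds at random.

Spatial data are often split into geographic blocks instead, sometimes with a buffer between training and test points (Roberts et al., 2017). Discussing such a suggestion by Gilbert et al. (2021), Wiecha et al. observe that the trends must then be extrapolated. They leave open which covariance functions preserve root-$n$ inference.

Recent work on fold design addresses other aspects of splitting. Balkus et al. (2026) give conditions under which random folds control the empirical process term despite dependence. Gradina (2026) studies noise shared across folds, and arXiv:2612.07170 studies fold geometry for estimating prediction error. Lower bounds for double machine learning are available for particular smoothers with random splits (McGrath and Mukherjee, 2022) and for given nuisance error budgets (Hu and Simchi-Levi, 2026). We know of no earlier lower bound for the slope that is caused by the spatial split itself.

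Poor trend estimates do not automatically give a poor slope, because the usual product-rate condition is only sufficient. Theorem 1 below bounds the slope error directly by the Kriging error covariance on the test regions. We then evaluate that bound and find when it can be attained. For analytic covariances we use the classical power law for analytic continuation, developed in one complex variable by Demanet and Townsend (2019), Trefethen (2020), and Grabovsky and Hovsepyan (2020). For Matérn covariance we use sampling inequalities in the style of Narcowich et al. (2005). Proofs are in the Supplementary Materials.

## 2. Double Spatial Regression with Spatial Splits

### 2.1 Model and notation

The locations $S_1,\dots,S_n$, collected in $S$, are i.i.d. on $\mathcal S=[0,1]^d$ with density bounded above and away from zero. The model is
$$Y_i=\beta_0A_i+g_0(S_i)+U_i,\qquad A_i=m_0(S_i)+V_i .$$
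The errors are independent centered normals with variances $\sigma_U^2,\sigma_V^2>0$. As in the simulations of Wiecha et al., $(m_0,g_0)$ is a centered Gaussian field. Both components have the stationary correlation function
$$C(s)=\int e^{i\xi\cdot s}f(\xi)\,d\xi,$$
and their cross-covariance is $\rho C$ with $|\rho|<1$. Locations, trends and errors are independent, and probabilities average over all three.

A *spatial split* consists of a fixed number $K\ge1$ of disjoint test regions $T_k$, with training regions $D_k\subset\mathcal S\setminus T_k$. All are nonempty open subsets of $\mathcal S$. The buffer, the distance between $T_k$ and $D_k$, may be zero. A split is *fixed* if it does not depend on $n$ and, for some $c>0$, $|Q\cap D_k|\ge c|Q|$ for every cube $Q$ of side at most 1 centered in $D_k$. Finite unions of boxes qualify. Cubes are always parallel to the axes.

Subscripts $T_k,D_k$ select the values at sampled locations in these regions. We write $\|\varphi\|_D=\sup_D|\varphi|$, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. Positive constants $c,c'$ and those implied by $\lesssim$ do not depend on $n$.

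Let $Z$ be a centered Gaussian field with covariance $C$, and let $\epsilon$ be independent standard normal noise. Given $S$, define
$$\Gamma_k=\operatorname{Cov}(Z_{T_k}\mid Z_{D_k}+\epsilon),\qquad \Gamma_k^\circ=\operatorname{Cov}(Z_{T_k}\mid Z_{D_k}),$$
$$e_n=\frac1n\max_k\|\Gamma_k\|_F,\qquad t_n=\frac1n\sum_k\operatorname{tr}\Gamma_k,\qquad u_n=\frac1n\sum_k\operatorname{tr}\Gamma^\circ_k .$$
Then $\Gamma_k\succeq\Gamma_k^\circ$, and both $e_n$ and $u_n$ are at most $t_n$.

### 2.2 Estimators

For $S_i\in T_k$, let $\hat m_i$ and $\hat h_i$ predict $A_i$ and $Y_i$ from the data in $D_k$. Put $\hat V_i=A_i-\hat m_i$. With sums over all test points, the estimator in Theorem 1 of Wiecha et al. is
$$\hat\beta=\frac{\sum\hat V_i(Y_i-\hat h_i)}{nJ},\qquad J=\frac1n\sum\hat V_i^2,\qquad \widehat{\operatorname{Var}}=\frac{\sum\hat U_i^2\hat V_i^2}{(nJ)^2},$$
where $\hat U_i=Y_i-\hat h_i-\hat\beta\hat V_i$. We consider three classes of learners. All may use $C$ and every location.

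- **Class I (single split).** $K=1$, and $\hat m,\hat h$ are arbitrary measurable functions of $(A_{D_1},Y_{D_1})$.
- **Class II (common linear smoother).** $\hat m_{T_k}=L_kA_{D_k}$ and $\hat h_{T_k}=L_kY_{D_k}$, where the matrix $L_k$ depends only on $S$.
- **Class III (common learner).** $\hat m_{T_k}=\mathcal L_k(A_{D_k})$ and $\hat h_{T_k}=\mathcal L_k(Y_{D_k})$, for an arbitrary measurable map $\mathcal L_k$. This includes Kriging tuned separately on each variable by validation or REML.

*Kriging DSR* is the Class II estimator with $L_k=C_{T_kD_k}(C_{D_kD_k}+I)^{-1}$. Let $p_n=P(S_1\in\bigcup_kT_k)$. We call Kriging DSR *valid* if
$$\sqrt{np_n}\,(\hat\beta-\beta_0)\xrightarrow{D}N(0,\sigma_U^2/\sigma_V^2)\quad\text{and}\quad \widehat{\operatorname{Var}}^{-1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,1).$$

### 2.3 Lower and upper bounds

The *symmetric null* is the case $\beta_0=0$, $\sigma_U=\sigma_V$, $\rho\ge0$.

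**Theorem 1.** *There are $c,c'>0$, depending only on $\rho,\sigma_U,\sigma_V$, such that the following hold for every $\varepsilon>0$ and every sample of locations containing a test point.*

*(a) In Class I, $P(J|\hat\beta-\beta_0|<\varepsilon e_n\mid S)\le c'\sqrt\varepsilon$.*

*(b) In Class II, $P\{J|\hat\beta-\beta_0|<\varepsilon(e_n+|\rho|u_n)\mid S\}\le c'\sqrt\varepsilon$.*

*(c) In Class III, at the symmetric null and with $E(J^2\mid S)<\infty$,*
$$E\{(\hat\beta-\beta_0)^2\mid S\}\,E(J^2\mid S)\ge c\,(e_n+\rho u_n)^2 .$$

**Theorem 2.** *If $\inf_np_n>0$ and $t_n=o_P(1)$, Kriging DSR satisfies*
$$\hat\beta-\beta_0=O_P(n^{-1/2}+e_n+|\rho|t_n).$$
*It is valid if, in addition, $e_n+|\rho|t_n=o_P(n^{-1/2})$.*

We state the consequences of Theorem 1 using the following term. A positive sequence $r_n$ is a *floor*

- for Class I or II, if every estimator in the class with $J=O_P(1)$ has $P(|\hat\beta-\beta_0|\le\varepsilon_nr_n)\to0$ whenever $\varepsilon_n\to0$;
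- for Class III, if at the symmetric null every estimator in the class with $\sup_nEJ^2<\infty$ has $\liminf r_n^{-2}E(\hat\beta-\beta_0)^2>0$.

A floor with no class named is a floor for all three. Clipping the predictions at a fixed level guarantees both conditions on $J$.

By Theorem 1 and Markov's inequality, $r_n$ is a floor if $P(e_n\ge cr_n)\to1$. It is a floor for Classes II and III if $P(|\rho|u_n\ge cr_n)\to1$. A floor with $\sqrt n\,r_n\to\infty$ excludes root-$n$ consistency, and a constant floor excludes consistency. For Class III these conclusions are in mean square.

Exactly independent fixed regions always have a constant floor. In that case $\Gamma_k=C_{T_kT_k}$, and the points in a small ball give a block with order $n$ rows and all entries at least $1/2$. A useful split must therefore keep some dependence between its regions.

## 3. Conditions on the Covariance Function

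### 3.1 Matérn covariance

Consider blocks of width $b=b_n\le1$. For constants $c_0,M>0$, the conditions are:

- **B1)** $T_1$ contains at least $c_0b^{-d}$ disjoint open cubes of side $b$.
- **B2)** For every $k$ and every cube $Q\subset\mathcal S$ of side at least $Mb$, $|Q\cap D_k|\ge c_0|Q|$.

A checkerboard with squares of side $b$ and a buffer of at most $b/4$ satisfies both.

**Theorem 3.** *Let $C$ be Matérn with smoothness $\tau>0$.*

*(a) Under B1, $b^{2\tau+d/2}$ is a floor. If $\rho\neq0$, then $b^{2\tau}$ is a floor for Classes II and III. In particular, every fixed split has a constant floor.*

*(b) Under B1 and B2, Kriging DSR is valid in either of these cases:*

- *$\rho=0$ and $b=o(n^{-1/(4\tau+d)})$;*
- *$\tau>d/2$ and $b=o(n^{-1/(4\tau)})$.*

Part (a) shows that both exponents in (b) are sharp, the second for common learners with $\rho\ne0$. The "rough" simulation of Wiecha et al. has $d=2$, $\tau=3/2$ and $\rho=1/2$, so the critical number of blocks is $n^{1/3}$. Fixed blocks fail for every $\tau$, even when the trends are independent.

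### 3.2 Exponential spectral decay

Suppose that $f$ is locally bounded away from zero and, for some $\gamma>0$,
$$\log f(\xi)=-\gamma|\xi|+o(|\xi|)\quad\text{as }|\xi|\to\infty. \tag{1}$$
The rational quadratic covariance $(1+|s|^2/\gamma^2)^{-\alpha}$, $\alpha>0$, satisfies (1). Its spectral density is proportional to $|\xi|^{\alpha-d/2}\mathcal K_{\alpha-d/2}(\gamma|\xi|)$, where $\mathcal K$ is the modified Bessel function.

Let $\Omega=\{z\in\mathbb C^d:|\operatorname{Im}z|<\gamma/2\}$, and define
$$\omega(s,D)=\inf_F\frac{\log|F(s)|}{\log\|F\|_D},\qquad \omega_*=\min_k\inf_{s\in T_k}\omega(s,D_k).$$
The first infimum is over holomorphic $F$ on $\Omega$ that are real on $\mathbb R^d$ and satisfy $|F|\le1$ and $0<\|F\|_D<1$. Constant functions show that $\omega\le1$.

**Theorem 4.** *Under (1), every fixed split has $\omega_*>0$. For every $\eta>0$, $n^{-\omega_*-\eta}$ is a floor, and Kriging DSR has error $O_P(n^{-1/2}+n^{-\omega_*+\eta})$. Kriging DSR is valid if $\omega_*>1/2$.*

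Thus, when $\omega_*<1/2$, the best error exponent is exactly $\omega_*$. The threshold can be explicit.

**Corollary 1.** *Assume (1).*

*(a) Cut $\mathcal S$ at $s_1=1/2$ and cross-fit the two halves. Let*
$$\gamma^*=\frac{\pi}{\log\{(1+\sqrt5)/2\}}\approx6.53 .$$
*Then $\omega_*>1/2$ if $\gamma>\gamma^*$, and $\omega_*<1/2$ if $\gamma<\gamma^*$.*

*(b) Let $c^*=\pi^{-1}\log(1+\sqrt2)\approx0.2805$. For any fixed split in any dimension, $\omega_*<1/2$ if some point of some $T_k$ is farther than $c^*\gamma$ from $D_k$. For every $0<c<c^*$ and all sufficiently small $\gamma$, some fixed split with buffer $c\gamma$ has $\omega_*>1/2$.*

For example, if the range equals the side of the domain, halving the domain gives $\omega_*\approx0.13$ by formula (S5).

### 3.3 Which covariances allow fixed splits

Let $\gamma_0=\sup\{\gamma\ge0:\int e^{\gamma|\xi|}f(\xi)\,d\xi<\infty\}$. Since $C$ is a characteristic function, it is real analytic exactly when $\gamma_0>0$ and entire exactly when $\gamma_0=\infty$.

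**Theorem 5.** *Let $f$ be a nonincreasing function of $|\xi|$.*

*(a) If $\gamma_0=\infty$, Kriging DSR is valid for every fixed split.*

*(b) If $0<\gamma_0<\infty$, it is valid for some fixed two-fold split. For each $\eta>0$, another fixed two-fold split has floor $n^{-\eta}$ along a subsequence.*

*(c) If $\gamma_0=0$, then for every fixed split and every $\eta>0$, $n^{-\eta}$ is a floor along a subsequence.*

The squared exponential, rational quadratic and Matérn covariances illustrate the three cases.

## 4. Discussion

With random folds, Wiecha et al. need little more than $d/2$ derivatives. Fixed spatial folds raise the requirement to analyticity. For the Matérn family, spatial folds remain usable if the blocks shrink fast enough. The floors describe the cost of splitting and do not restrict other estimators of $\beta_0$.

Dependent errors do not remove the floors. Theorem 1 and its proof are unchanged if independent centered Gaussian fields are added to $U$ and $V$, with a common law in part (c). Part (a) also covers the recommended estimator of Wiecha et al., $\sum\hat V_i(Y_i-\hat g_i)/\sum\hat V_iA_i$, on a single split, with $J=|\sum\hat V_iA_i|/n$.

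We make no claim for several pooled folds with unrelated learners, whose biases can be arranged to cancel. For instance, let $\mathsf r$ be the reflection exchanging two halves of $\mathcal S$. The fits $\hat m=m_0\circ\mathsf r$ and $\hat g=-g_0\circ\mathsf r$ give $\int_{\mathcal S}(m_0-\hat m)(g_0-\hat g)=0$. Our upper bounds use the true $C$ and independent errors. The boundary cases of the thresholds, and trends with different covariance functions, remain open.

## Supplementary Materials

### S1. Proofs of Theorems 1 and 2

Moment calculations in this section are conditional on $S$. Write $W=Y-\beta_0A$, let $\mathbf C$ be the correlation matrix at the locations, and put $\kappa=\min(1-|\rho|,\sigma_U^2,\sigma_V^2)$. Then
$$\operatorname{Cov}\{(A,W)\}\succeq\kappa\,I_2\otimes(\mathbf C+I). \tag{S1}$$
A Gaussian conditional variance is the least variance of a linear prediction error, so conditioning preserves such inequalities. The Frobenius norm is monotone on positive semidefinite matrices.

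We use two further facts. First, a polynomial $N$ of degree at most two in a Gaussian vector satisfies $P\{|N|<\varepsilon(EN^2)^{1/2}\}\le c'\sqrt\varepsilon$ with a universal $c'$ (Carbery and Wright, 2001).

Second, if $(X,X')$ is Gaussian with any mean and covariance $\succeq I_2\otimes\Lambda$, where $\Lambda\succeq0$, then
$$E(X^TX')^2\ge\|\Lambda\|_F^2. \tag{S2}$$
To see this, write $(X,X')=(G+x,G'+x')$ in law, where $G,G'$ are i.i.d. $N(0,\Lambda)$ and independent of $(x,x')$. Given $(x,x')$, the four terms of the product are orthogonal, and $E(G^TG')^2=\|\Lambda\|_F^2$.

**Proof of Theorem 1.** Put $N=nJ(\hat\beta-\beta_0)$.

(a) We have $N=(A_{T_1}-\hat m)^T(W_{T_1}-\hat h+\beta_0\hat m)$. Given the training data, the predictions are constants. By (S1), the two factors are then jointly Gaussian with covariance $\succeq\kappa I_2\otimes\Gamma_1$. Apply (S2) and the Carbery–Wright inequality conditionally.

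(b) Let $\mathbf R_kx=x_{T_k}-L_kx_{D_k}$, and stack these maps into $\mathbf R$. Then $N=(\mathbf RA)^T(\mathbf RW)$. The $k$th diagonal block of $\mathbf R(\mathbf C+I)\mathbf R^T$ is a linear prediction error covariance, so it is $\succeq\Gamma_k$. Hence (S1) and (S2) give $(EN^2)^{1/2}\ge\kappa ne_n$.

Similarly $\mathbf R_k\mathbf C\mathbf R_k^T\succeq\Gamma_k^\circ$, so
$$(EN^2)^{1/2}\ge|EN|=|\rho|\operatorname{tr}(\mathbf R\mathbf C\mathbf R^T)\ge|\rho|nu_n .$$
Apply the Carbery–Wright inequality.

(c) Write $m_0=\sqrt\rho Z_0+\sqrt{1-\rho}Z_1$ and $g_0=\sqrt\rho Z_0+\sqrt{1-\rho}Z_2$, with independent fields of covariance $C$. Let $X$ and $X'$ be the stacked residual vectors of $A$ and $Y$, so that $N=X^TX'$. At the symmetric null, $X$ and $X'$ are i.i.d. given $Z_0$. Put $\mu^2=EJ^2$.

The $k$th block of $E(X\mid Z_0)$ equals $\sqrt\rho\,Z_{0,T_k}$ minus a function of $Z_{0,D_k}$. Therefore
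$$\rho nu_n\le E|E(X\mid Z_0)|^2=EN\le n\mu(E\hat\beta^2)^{1/2}.$$

For the other term, set $\tilde X=X\,1\{|X|^2\le2\mu n\}$ and define $\tilde X'$ likewise. The indicator equals one with probability at least $3/4$. Given $A_{D_k}$, a linear form $v^TX_{T_k}$ is normal with variance at least $\kappa v^T\Gamma_kv$. The bound on the normal density shows that its square is at least $\kappa v^T\Gamma_kv/16$ with probability at least $3/4$. Thus
$$E\tilde X_{T_k}\tilde X_{T_k}^T\succeq\kappa\Gamma_k/32 .$$
Since $|\tilde X^T\tilde X'|\le2\mu n|\hat\beta|$, conditional independence and Jensen's inequality give
$$4\mu^2n^2E\hat\beta^2\ge E(\tilde X^T\tilde X')^2=E\|E(\tilde X\tilde X^T\mid Z_0)\|_F^2\ge\|E\tilde X\tilde X^T\|_F^2\ge(\kappa ne_n/32)^2 .$$
Combining the two bounds proves (c). ∎

**Proof of Theorem 2.** Write $\mathbf R_kA=V_{T_k}+\Delta_k$ and $\mathbf R_kW=U_{T_k}+\Delta_k'$. The pair $(\Delta_k,\Delta'_k)$ is centered Gaussian and independent of $(U_{T_k},V_{T_k})$. For the Kriging weights, $\Gamma_k=\mathbf R_k\mathbf C\mathbf R_k^T+L_kL_k^T$. Hence $\Delta_k$, $\Delta_k'$ and $\Delta_k\pm\Delta'_k$ all have covariance $\preceq c'\Gamma_k$.

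It follows that $V_{T_k}^T\Delta_k'$ and $U_{T_k}^T\Delta_k$ have second moments $\lesssim nt_n$. Also,
$$|E\Delta_k^T\Delta_k'|=|\rho|\operatorname{tr}(\mathbf R_k\mathbf C\mathbf R_k^T)\le|\rho|nt_n .$$
A centered Gaussian $G$ has $\operatorname{Var}|G|^2=2\|\operatorname{Cov}G\|_F^2$, so polarization gives $\operatorname{Var}(\Delta_k^T\Delta_k')\lesssim n^2e_n^2$. Consequently,
$$J(\hat\beta-\beta_0)=\frac1n\sum U_iV_i+O_P\big(\sqrt{t_n/n}+e_n+|\rho|t_n\big),\qquad J=p_n\sigma_V^2+o_P(1).$$
This gives the rate and, by Lyapunov's theorem, the normal limit.

The diagonal entries of $\Gamma_k$ are at most one. The expected fourth powers of the entries of all $\Delta_k,\Delta_k'$ therefore sum to $\lesssim nt_n$. Together with consistency, this gives
$$n^{-1}\sum\{(\hat U_i-U_i)^4+(\hat V_i-V_i)^4\}=o_P(1).$$
Hölder's inequality yields $n^{-1}\sum\hat U_i^2\hat V_i^2=p_n\sigma_U^2\sigma_V^2+o_P(1)$. Hence $np_n\widehat{\operatorname{Var}}\to\sigma_U^2/\sigma_V^2$ in probability. ∎

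### S2. Two lemmas on prediction error

The reproducing kernel Hilbert space $H$ of $C$ consists of the real functions $\varphi(s)=\int e^{i\xi\cdot s}a(\xi)\,d\xi$ with $\|\varphi\|_H^2=\int|a|^2/f<\infty$. Let
$$\mathcal B_k=\{\varphi\in H:\|\varphi\|_H^2+|\varphi_{D_k}|^2\le1\}.$$
The first lemma is the standard link between Kriging variance and worst-case error (see Kanagawa et al., 2018).

**Lemma 1.** *For every vector $v$, $v^T\Gamma_kv=\sup_{\mathcal B_k}(v^T\varphi_{T_k})^2$. If a nonzero $\varphi\in H$ vanishes on $D_k$, then $v^T\Gamma_k^\circ v\ge(v^T\varphi_{T_k})^2/\|\varphi\|_H^2$.*

*Proof.* Let $l$ be the Kriging weights at $s$. The conditional covariance function is $C_s=C(\cdot-s)-\sum_jl_jC(\cdot-S_j)$, and its vector of training values is $l$. Hence $\langle\varphi,C_s\rangle_H+\varphi_{D_k}^Tl=\varphi(s)$. So $C_s$ is the reproducing kernel for the norm defining $\mathcal B_k$, which proves the first claim.

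For any $l$, the variance of $v^TZ_{T_k}-l^TZ_{D_k}$ is the squared norm of the functional $\varphi\mapsto v^T\varphi_{T_k}-l^T\varphi_{D_k}$ on $H$. This proves the second. ∎

A fixed ball $B\subset T_k$ contains at least $cn$ locations with probability tending to one. On that event, Lemma 1 gives, for every nonzero $\varphi\in H$,
$$e_n\ge\frac{\lambda_{\max}(\Gamma_k)}n\ge\frac{c\,\inf_B\varphi^2}{\|\varphi\|_H^2+n\|\varphi\|_{D_k}^2}. \tag{S3}$$

**Lemma 2.** *Fix an integer $q\ge1$ and $c_0>0$. Let $Q$ be a closed cube of side $\delta$, and let $D\subset\mathcal S$ satisfy $|Q\cap D|\ge c_0|Q|$. With probability at least $1-c'e^{-cn\delta^d}$, every continuous $\varphi$ satisfies*
$$\|\varphi\|_Q^2\lesssim\frac1{n\delta^d}\sum_{S_j\in Q\cap D}\varphi(S_j)^2+\inf_{\deg p<q}\|\varphi-p\|_Q^2,$$
*where $p$ ranges over polynomials. The constants do not depend on $Q$ or $D$.*

*Proof.* On the unit cube, the polynomials of degree below $q$ with supremum norm one form a compact set, and each has a null zero set. So there is $\theta>0$ such that $|\{|p|\le2\theta\}|<c_0/2$ for all of them. Divide the cube into a fixed number of equal subcubes, on each of which all these polynomials vary by at most $\theta$. Rescale to $Q$.

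Call a subcube good if $D$ occupies at least a fraction $c_0/2$ of it. Good subcubes fill at least a fraction $c_0/2$ of $Q$. By Chernoff's bound, with the stated probability each contains at least $cn\delta^d$ locations in $D$.

For any $p$, some good subcube has $|p|\ge\theta\|p\|_Q$ throughout. Average $p^2\le2\varphi^2+2\|\varphi-p\|_Q^2$ over its locations in $D$, and use $\|\varphi\|_Q\le\|p\|_Q+\|\varphi-p\|_Q$. ∎

### S3. Proof of Theorem 3

Put $r=\tau+d/2$ and $q=\lceil r\rceil$. The Matérn density is comparable to $(1+|\xi|^2)^{-r}$, so $H$ is the Sobolev space $H^r(\mathbb R^d)$ with an equivalent norm.

(a) Fix a nonzero smooth $\psi$ supported in the open unit cube. For the cubes in B1, with corners $x_j$, put $\psi_j(s)=b^\tau\psi\{(s-x_j)/b\}$. Their supports are disjoint, so
$$\Big\|\sum a_j\psi_j\Big\|_{L_2}\lesssim b^r|a|,\qquad \Big\|\sum a_j\psi_j\Big\|_{H^q}\lesssim b^{r-q}|a| .$$
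Hölder's inequality in the Fourier domain gives $\|\sum a_j\psi_j\|_H\lesssim|a|$.

These functions vanish on $D_1$. Let $\Psi$ be the matrix with entries $\psi_j(S_i)$, $S_i\in T_1$. Lemma 1, optimized over $a$, gives $\Gamma_1\succeq\Gamma_1^\circ\succeq c\Psi\Psi^T$.

The variables $b^{-2\tau}\sum_j\psi_j(S_i)^2$ are i.i.d. and uniformly bounded, with mean bounded below by B1. Thus $\operatorname{tr}\Psi\Psi^T\ge cnb^{2\tau}$ with probability tending to one. Since $\Psi$ has rank at most $b^{-d}$, on this event
$$u_n\gtrsim b^{2\tau},\qquad e_n\gtrsim n^{-1}b^{d/2}\operatorname{tr}\Psi\Psi^T\gtrsim b^{2\tau+d/2}.$$
A fixed split satisfies B1 with a constant $b$.

(b) Partition $\mathcal S$ into cubes of side $\delta$, between one and two times $\max(Mb,n^{-1/(2\tau+d)})$. Then $n\delta^d\ge n^{2\tau/(2\tau+d)}$. By a union bound, with probability tending to one, Lemma 2 holds for every cube and fold, and every cube contains $\lesssim n\delta^d$ locations.

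The Bramble–Hilbert inequality, including its fractional version (Dupont and Scott, 1980), and Sobolev embedding give
$$\inf_{\deg p<q}\|\varphi-p\|_Q\lesssim\delta^\tau|\varphi|_{H^r(Q)} .$$
The squares of these seminorms sum to $\lesssim\|\varphi\|_H^2$. Hence every $\varphi\in\mathcal B_k$ satisfies
$$\sum_Q\|\varphi\|_Q^2\lesssim(n\delta^d)^{-1}+\delta^{2\tau}\lesssim\delta^{2\tau}.$$
By Lemma 1, the diagonal entries of $\Gamma_k$ are $\lesssim\delta^{2\tau}$, and $\lambda_{\max}(\Gamma_k)\lesssim n\delta^{2\tau+d}$. Using $\|\Gamma_k\|_F^2\le\lambda_{\max}(\Gamma_k)\operatorname{tr}\Gamma_k$, we obtain
$$t_n\lesssim\delta^{2\tau},\qquad e_n\lesssim\delta^{2\tau+d/2}.$$
In the first case of (b), $\delta^{2\tau+d/2}=o(n^{-1/2})$. In the second, $\delta^{2\tau}=o(n^{-1/2})$. Theorem 2 applies. ∎

### S4. Proofs of Theorem 4 and Corollary 1

**Lemma 3.** *Take a fixed split and $0<\eta<1$. If*
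$$\int_{|\xi|\le R}e^{\gamma|\xi|}f(\xi)\,d\xi=e^{o(R)}\quad\text{as }R\to\infty, \tag{S4}$$
*then $P(t_n\le n^{-\omega_*+\eta})\to1$. Under (1), which implies (S4), also $P(e_n\ge n^{-\omega_*-\eta})\to1$.*

*Proof.* Set $R=(4/\gamma)\log n$, and let $\varphi_R$ denote $\varphi$ with its Fourier integral restricted to $|\xi|\le R$.

*Upper bound.* Summing (S4) over unit shells gives $\int_{|\xi|>R}f\le e^{-\gamma R+o(R)}$. In particular $f$ has all moments. By Cauchy–Schwarz, derivatives of any fixed order are bounded uniformly over $\varphi\in\mathcal B_k$.

Cover $D_k$ by $O(\delta^{-d})$ cubes of side $\delta=n^{-\eta/(2d)}$ centered in $D_k$. Fix $q\ge d/\eta$, so that $\delta^q\le n^{-1/2}$. Lemma 2 and Taylor's theorem show that, with probability tending to one,
$$\|\varphi\|_{D_k}^2\lesssim n^{-1+\eta/2}\quad\text{for all }\varphi\in\mathcal B_k .$$
Cauchy–Schwarz also gives $|\varphi-\varphi_R|\le n^{-2+o(1)}$ on $\mathbb R^d$, and $|\varphi_R|\le M_n$ on $\Omega$, where $1\le M_n=n^{o(1)}$. Both bounds are uniform in $\varphi$.

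For large $n$, the function $F=\varphi_R/M_n$ is either zero or admissible in the definition of $\omega$. So $|F(s)|\le\|F\|_{D_k}^{\omega_*}$ for $s\in T_k$, and $\varphi(s)^2\le n^{-\omega_*+\eta/2+o(1)}$. Lemma 1 gives the same bound for the diagonal of $\Gamma_k$.

*Lower bound.* Put $\omega'=\omega_*+\eta/2$. By the definition of $\omega_*$ and continuity, there are $k$, an admissible $F$ and a ball $B\subset T_k$ with $|F|\ge\theta^{\omega'}$ on $B$, where $\theta=\|F\|_{D_k}$. Take the least integer $j$ with $\theta^j\le n^{-1/2}$, and set
$$\varphi(z)=F(z)^j\exp\Big(-\sum_lz_l^2\Big).$$
On $\Omega$, $|\varphi(x+iy)|\le e^{\gamma^2/4-|x|^2}$. Shifting the Fourier contour toward $y=-\gamma\xi/(2|\xi|)$ shows that the Fourier density of $\varphi$ is $\lesssim e^{-\gamma|\xi|/2}$ in modulus, uniformly in $j$.

It follows that $|\varphi-\varphi_R|\le n^{-2+o(1)}$ on $\mathbb R^d$ and, by (1), that $\|\varphi_R\|_H^2\le n^{o(1)}$. Moreover, $n\|\varphi_R\|_{D_k}^2\lesssim1$ and $\inf_B\varphi_R^2\gtrsim n^{-\omega'}$. Apply (S3) to $\varphi_R$. ∎

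For closed $E\subset\mathbb R$, let $w(x,E)$ be its harmonic measure at $x$ in the strip $|\operatorname{Im}\zeta|<\gamma/2$. This is the probability that planar Brownian motion from $x$ hits $E$ before leaving the strip.

**Lemma 4.** *Let $E$ be a finite union of nondegenerate compact intervals, and let $D$ be a training region.*

*(i) If $v$ is a unit vector and $s+xv\in\overline D$ for all $x\in E$, then $\omega(s,D)\ge w(0,E)$.*

*(ii) If $y_1\in E$ for all $y\in D$, and $s_1\notin E$, then $\omega(s,D)\le w(s_1,E)$.*

*(iii) If $E=-E$, $0\notin E$, and $|y-s|\in E$ for all $y\in D$, then $\omega(s,D)\le w(0,E)$.*

*Proof.* (i) The two-constants theorem (Ransford, 1995), applied to $\zeta\mapsto F(s+\zeta v)$, gives $|F(s)|\le\|F\|_D^{w(0,E)}$.

(ii) On the real line, the Green function of the strip is $G(x,y)=-\log|\tanh\{\pi(x-y)/(2\gamma)\}|$. Since $E$ is regular, it carries a finite equilibrium measure $\mu$ whose potential $G\mu$ equals $w(\cdot,E)$ and is one throughout $E$ (Saff and Totik, 1997, Section II.5).

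Approximate $\mu$ weakly by measures $\mu_l$ with $l$ equal atoms $y_1,\dots,y_l\in E$. For $x\notin E$, $G\mu_l(x)\to w(x,E)$. Truncating $G$ and using compactness of $E$ gives $\liminf_l\min_EG\mu_l\ge1$.

Put $\Phi_l(\zeta)=\prod_j\tanh\{\pi(\zeta-y_j)/(2\gamma)\}$, which is bounded by one in the strip. Since $-\log|\Phi_l|$ is proportional to $G\mu_l$,
$$\limsup_l\frac{\log|\Phi_l(x)|}{\log\|\Phi_l\|_E}\le w(x,E).$$
Take $F(z)=\Phi_l(z_1)$.

(iii) Take $F(z)=\Phi_l(\zeta)\Phi_l(-\zeta)$, where $\zeta^2=\sum_j(z_j-s_j)^2$. We have
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2|\operatorname{Im}z|^2,$$
so $\zeta$ lies in the strip. The product is even in $\zeta$, hence holomorphic in $z$. Finally, $\|F\|_D\le\|\Phi_l\|_E^2$ and $F(s)=\Phi_l(0)^2$. ∎

We need two classical conformal mapping calculations. In both, symmetry gives $w$ zero normal derivative on $\mathbb R\setminus E$, so we work in the upper half of the strip.

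First let $E=[0,\ell]$ and $\lambda=e^{-\pi\ell/\gamma}$. The map $p=e^{2\pi\zeta/\gamma}$ sends the half strip to the upper half-plane, its top edge to $(-\infty,0)$, and $E$ to $[1,\lambda^{-2}]$. The integral $\int\{p(p-1)(p-\lambda^{-2})\}^{-1/2}dp$ sends these two sets to opposite sides of a rectangle, on which $w$ is linear. Substituting $p=(\lambda y)^{-2}$ gives, for $x>0$,
$$w(\ell+x,[0,\ell])=\frac{\mathcal I(e^{-\pi x/\gamma})}{\mathcal I(1)},\qquad \mathcal I(v)=\int_0^v\frac{dy}{\sqrt{(1-y^2)(1-\lambda^2y^2)}}. \tag{S5}$$
By the half-argument identity for elliptic integrals, $\mathcal I(v)=\mathcal I(1)/2$ at $v^{-2}=1+\sqrt{1-\lambda^2}$. Thus (S5) decreases strictly in $x$ and equals $1/2$ at
$$x_\gamma(\ell)=\frac\gamma{2\pi}\log\Big(1+\sqrt{1-e^{-2\pi\ell/\gamma}}\Big). \tag{S6}$$

Next let $E=\{|x|\ge r\}$ and $v=\tanh(\pi r/\gamma)$. The map $\{\tanh^2(\pi\zeta/\gamma)-v^2\}^{1/2}$ sends the half strip to the upper half-plane slit along $(0,iv]$. It sends $0$ to $iv$, and $E$ to the interval with endpoints $\pm\sqrt{1-v^2}$. The half-plane harmonic measure of this interval has zero normal derivative on the slit, by symmetry. Hence
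$$w(0,\{|x|\ge r\})=\frac2\pi\arccos\tanh(\pi r/\gamma), \tag{S7}$$
which equals $1/2$ at $r=c^*\gamma$.

**Proof of Theorem 4.** For some $\ell>0$, each $D_k$ contains a ball of diameter $\ell$. Apply Lemma 4(i) along the line from $s$ through its center. This gives
$$\omega_*\ge w(\ell+\sqrt d,[0,\ell])>0. \tag{S8}$$
The remaining claims follow from Lemma 3, $e_n\le t_n$, and Theorems 1 and 2. ∎

**Proof of Corollary 1.** (a) Lemma 4(i) and (ii) give $\omega_*=w(1,[0,1/2])$. With $L=e^{\pi/\gamma}$, (S6) shows that $\omega_*>1/2$ exactly when $L<1+\sqrt{1-1/L}$. This is equivalent to $L(L-1)<1$, that is, $L<(1+\sqrt5)/2$. The reversed inequalities are equivalent in the same way.

(b) For a test point at distance $r>c^*\gamma$ from $D_k$, use Lemma 4(iii) with $E=\{r\le|x|\le r+\sqrt d\}$. By (S7), $\omega_*<1/2$.

For sharpness, choose $c<c_1<c^*$ and put $\varepsilon=(c_1-c)\gamma/2$. Let $T_1$ be the ball of radius $\varepsilon$ at the center of $\mathcal S$. Let $D_1$ be the interior of $\mathcal S$ minus the concentric closed ball of radius $c\gamma+\varepsilon$. For small $\gamma$, Lemma 4(i) gives
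$$\omega_*\ge w(0,\{c_1\gamma\le|x|\le1/4\}).$$
By scaling and (S7), the right side tends to $(2/\pi)\arccos\tanh(\pi c_1)>1/2$ as $\gamma\to0$. ∎

### S5. Proof of Theorem 5

**Validity.** Condition (S4) holds for every $0<\gamma<\gamma_0$. By Lemma 3 and Theorem 2, it is enough to find such a $\gamma$ with $\omega_*>1/2$.

In (a), $x_\gamma(\ell)\to\infty$ as $\gamma\to\infty$, so (S8) exceeds $1/2$ for large $\gamma$.

In (b), fix $0<\gamma<\gamma_0$ and assign equal slabs of width $b$ alternately to two folds. Lemma 4(i) gives $\omega_*\ge w(2b,[0,b])$. Since $x_\gamma(b)\sim\{\gamma b/(2\pi)\}^{1/2}$ as $b\to0$, this exceeds $1/2$ for a small fixed $b$.

**Floors.** Let $\gamma>\gamma_0$. There are arbitrarily large $R$ with $f\ge e^{-\gamma R}$ on $|\xi|=R$, since otherwise $\gamma_0\ge\gamma$. By monotonicity the same bound holds on $|\xi|\le R$.

Let $F$ be a real trigonometric polynomial with frequencies of norm at most $\sqrt d$ and $|F|\le1$ on $\mathbb R^d$. Suppose that $\theta=\|F\|_{D_1}\in(0,1)$ and that $|F|\ge\theta_1>0$ on a ball in $T_1$. Set
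$$\varphi(s)=F(s)^j\int_{|\xi|\le1/\sqrt d}e^{i\xi\cdot s}\,d\xi,\qquad j=\Big\lfloor\frac{R-1}{\sqrt d}\Big\rfloor,\qquad n=\lceil\theta^{-2j}\rceil .$$
The integral factor is bounded, square integrable, and bounded away from zero on $\mathcal S$. The spectrum of $\varphi$ lies in $|\xi|\le R$, so Plancherel's identity gives $\|\varphi\|_H^2\lesssim e^{\gamma\sqrt d\,j}$. Also $n\|\varphi\|_{D_1}^2\lesssim1$. By (S3), with probability tending to one along these $n$,
$$e_n\gtrsim\theta_1^{2j}e^{-\gamma\sqrt d\,j}\ge n^{-\nu},\qquad \nu=\frac{\gamma\sqrt d+2\log(1/\theta_1)}{2\log(1/\theta)} .$$

In (b), take $D_1=T_2=\{s_1<b\}$ and $T_1=D_2=\{s_1>b\}$ within the open cube, with $b<1/2$, and let $F(s)=\sin s_1$. Then $\theta=\sin b$, and we may take $\theta_1=\sin(1/2)$. So $\nu<\eta$ for small $b$.

In (c), fix $x\in T_1$ and let $F(s)=\prod_l\cos(s_l-x_l)$. Then $0<\theta<1$, because $x\notin\overline{D_1}$. Shrinking the ball around $x$ makes $\theta_1$ arbitrarily close to one, and $\gamma>0$ is arbitrary. So again we can take $\nu<\eta$. ∎
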